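# STAGNATION OF THE NELDER-MEAD ALGORITHM FOR ALL FIXED COEFFICIENTS IN EVERY DIMENSION $N\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stagnation of the Nelder-Mead algorithm is usually treated by monitoring the iteration and restarting it. We show that no fixed coefficients make such safeguards unnecessary. For every $N\ge2$, all admissible coefficients, and every nondegenerate initial simplex, there is a convex $C^2$ function with bounded level sets for which no accumulation point of the iteration is critical. If the outside contraction coefficient is less than $1$, the function can be strictly convex and $C^3$, with the simplices converging to a point. If the reflection coefficient is $1$ and $N$ exceeds an absolute constant, the function can be a convex quadratic of rank three or a strictly convex polynomial. Every deterministic rule for changing the coefficients during the iteration fails on some convex $C^1$ function, provided the reflection coefficient stays above a constant larger than $1/(N-1)$. For fixed coefficients with reflection coefficient at least $1$, no test on the computed points and values separates stagnation from convergence on convex $C^2$ functions.

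**Key words.** Nelder-Mead algorithm, stagnation, adaptive coefficients, sufficient decrease, restarts

**AMS subject classifications.** 65K05, 90C30, 90C56

## 1. Introduction.

The Nelder-Mead algorithm [10] seeks a minimizer of $f:R^N\to R$ by moving one vertex of a simplex at a time. Label the vertices so that $f(x_1)\le\dots\le f(x_{N+1})$. The candidates to replace the worst vertex lie on the line

$$x(\delta)=(1+\delta)\overline x-\delta x_{N+1},\qquad \overline x=\frac1N\sum_{j=1}^Nx_j.\tag{1.1}$$

We call the coefficients *admissible* if they lie in the range considered by Kelley [5],

$$-1<\delta_{ic}<0<\delta_{oc}<\delta_r<\delta_e.$$

The standard values are $-1/2,\,1/2,\,1,\,2$. We omit the termination test and allow any tie-breaking rule.

ALGORITHM 1.1. *Repeat the following.*

1. *Sort the vertices and compute $f_r=f(x(\delta_r))$.*
2. *If $f_r<f(x_N)$, accept $x(\delta_e)$ when $f(x(\delta_e))<f_r<f(x_1)$, and accept $x(\delta_r)$ otherwise.*
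3. *If $f(x_N)\le f_r<f(x_{N+1})$, accept $x(\delta_{oc})$ when its value is at most $f_r$.*
4. *If $f_r\ge f(x_{N+1})$, accept $x(\delta_{ic})$ when its value is less than $f(x_{N+1})$.*
5. *Replace $x_{N+1}$ by the accepted point. If there is none, shrink the simplex toward $x_1$.*

With the standard coefficients and $N=1$, the algorithm minimizes every strictly convex function with bounded level sets [7]. For $N=2$, McKinnon [8] found strictly convex functions on which it converges to a noncritical point by repeated inside contractions. He also showed that his pattern is impossible when $f$ has more than three continuous derivatives. The planar algorithm without expansions does converge on $C^2$ functions with positive definite Hessian and bounded level sets [6]. Further modes of convergence and failure are studied in [1].

Two kinds of improvement have been pursued. The first adds safeguards. Kelley [5] compares the decrease in the average vertex value with the simplex gradient and restarts when the decrease is too small; see also [13], [14]. The second leaves the algorithm alone and tunes its coefficients [2], [9]. Gao and Han [2], for example, take

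$$\delta_r=1,\qquad \delta_e=1+\frac2N,\qquad \delta_{oc}=-\delta_{ic}=\frac34-\frac1{2N}.\tag{1.2}$$

A remedy of the second kind would be preferable, since it would keep the cost and the affine invariance of the algorithm. McKinnon's examples concern one dimension and one set of coefficients, so they do not exclude it.

In §2 we study repeated outside contractions. Their vertices lie on a convex surface $y=|z|^p$, and we prove that $p>3$ for every $N\ge2$ and every $\delta_{oc}<1$. In §3.1 we combine this with an extension of McKinnon's construction to show that all admissible coefficients fail in all dimensions $N\ge2$. In §3.2 we obtain quadratic and polynomial examples for $\delta_r=1$ and large $N$, which covers both the standard coefficients and (1.2).

In §4 we return to the two tasks of [5], detection and remediation. For $\delta_r\ge1$ we exhibit a stagnating iteration and a convergent one with identical data. We then show that deterministic adaptation of the coefficients fails on convex $C^1$ functions if $\inf\delta_r>1/(N-1)$. In §5 we give an example and state the limits of the results. In particular, none of our functions is strongly convex.

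## 2. Notation.

Throughout, $N\ge2$, $n=N+1$, and $\|\cdot\|$ is the Euclidean norm. The $k$th simplex is $S^k$, and $S^0$ is any nondegenerate simplex. We often define an affine function by prescribing its values at the vertices of $S^0$.

We use two auxiliary functions. The first is a smooth $\chi:R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The second is $\omega(x)=\max(\|x\|^2-R_0^2,0)^4$. It is convex and $C^2$, grows faster than linearly, and vanishes on a ball that we always take to contain $S^0$.

For the rest of this section $\delta=\delta_{oc}\in(0,1)$ and $b=1+\delta$. Let $v_0,\dots,v_N$ be the vertices of $S^0$ and set

$$v_{k+n}=\frac{1+\delta}{N}\sum_{j=1}^Nv_{k+j}-\delta v_k,\qquad r_k=\frac{1+\delta_r}{N}\sum_{j=1}^Nv_{k+j}-\delta_rv_k.\tag{2.1}$$

LEMMA 2.1. *Let $0<\nu<\theta<1$. There is $\epsilon_0>0$ with the following property. If, for some constant $c$ and all $k\ge0$,*

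$$|f(v_k)-c-\nu^k|\le\epsilon_0\nu^k\quad\text{and}\quad |f(r_k)-c-\theta\nu^k|\le\epsilon_0\nu^k,$$

*then $S^k$ has vertices $v_k,\dots,v_{k+N}$ for all $k$, and $f$ is evaluated only at the points $v_k$ and $r_k$.*

*Proof.* For small $\epsilon_0$ we have $f(v_{k+1})<f(r_k)<f(v_k)$ for all $k$. Inductively, the worst vertex of $S^k$ is $v_k$, the next worst is $v_{k+1}$, and the reflected point is $r_k$. Step 3 applies and accepts $v_{k+n}$. □

The characteristic polynomial of the recurrence in (2.1) is

$$P(\lambda)=\lambda^n-\frac bN\sum_{j=1}^N\lambda^j+\delta=\frac{\lambda-1}{N}\bigl(A(\lambda)-\delta B(\lambda)\bigr),$$

where $A(\lambda)=\sum_{j=1}^Nj\lambda^j$ and $B(\lambda)=\sum_{j=1}^Nj\lambda^{N-j}$. Related polynomials, for iterations that keep one vertex at the minimizer, were studied in [3], [4].

For complex $\zeta$ and $\eta=1-\zeta$, summing the geometric series gives

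$$N\eta P(\zeta)=(b+N\eta)\zeta^n-\bigl(b-(1+n\delta)\eta\bigr).\tag{2.2}$$

If $\zeta\ne1$ is a root of $P$, then $b+N\eta\ne0$ by (2.2), and

$$z_s:=\frac{1+s}{N}\sum_{j=1}^N\zeta^j-s=\frac{b-(1+ns)\eta}{b+N\eta}.\tag{2.3}$$

Indeed, both expressions are affine in $s$, equal $1$ at $s=-1$, and equal $\zeta^n$ at $s=\delta$.

LEMMA 2.2. *The root $1$ of $P$ is simple, and all other roots lie in the open unit disk. There are roots $\mu\in(0,1)$ and $\zeta\neq1$ with*

$$\mu<\delta^{3/(N+2)}\quad\text{and}\quad\mu<|\zeta|^3.$$

*Proof.* The polynomial $A-\delta B$ is negative at $0$ and positive at $1$. So $1$ is a simple root of $P$, and there is a root $\mu\in(0,1)$.

Let $\zeta\ne1$ be any root and let $\Sigma=\sum_{0\le i<j\le N}|\zeta^i-\zeta^j|^2>0$. Replacing the point $1$ by $\zeta^n$ multiplies $\Sigma$ by $|\zeta|^2$. As a function of the point $w$ being replaced, the sum is $N|w-z_0|^2$ plus a constant. Since $\zeta^n-z_0=-\delta(1-z_0)$,

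$$(1-|\zeta|^2)\Sigma=N(1-\delta^2)|1-z_0|^2.$$

By (2.3), $z_0\ne1$. Hence $|\zeta|<1$.

Let $c=(N+2)/3>1$ and

$$G(\lambda)=(1-\lambda)^2(A-\lambda^cB)=\lambda-N\lambda^c+n\lambda^{c+1}-n\lambda^n+N\lambda^{n+1}-\lambda^{n+c}.$$

A sum of six distinct real powers with nonzero coefficients has at most five positive zeros, counted with multiplicity. This is Descartes' rule for real exponents [12, Part V]. With $a=(2N+1)/3$ and $\lambda=e^s$,

$$A-\lambda^cB=2e^{as}\sum_{j=1}^Nj\sinh((j-a)s).$$

The sum is odd in $s$, and $\sum_jj(j-a)=0$, so it vanishes to third order at $s=0$. Thus $G$ has five zeros at $\lambda=1$ and no other positive zero. Since $G>0$ near $0$, we have $G(\mu)>0$, that is,

$$\delta=A(\mu)/B(\mu)>\mu^c.$$

The moduli of the $N$ roots of $A-\delta B$ have product $\delta$. After $\mu$ is removed, the remaining $N-1$ moduli have product $\delta/\mu>\mu^{(N-1)/3}$. One of them therefore exceeds $\mu^{1/3}$. □

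By Lemma 2.2, $v_k$ and $r_k$ converge geometrically to a point $v_*$. Given a root $\zeta\ne1$, define a real affine function $y$ and a complex affine function $z$ by $y(v_k)=\mu^k$ and $z(v_k)=\zeta^k$ for $0\le k\le N$. By (2.1) these formulas hold for all $k$, and

$$y(r_k)=\mu^ky(r_0),\qquad z(r_k)=\zeta^kz_{\delta_r},\qquad y(v_*)=z(v_*)=0.\tag{2.4}$$

The quadratic example needs a particular root.

LEMMA 2.3. *There is an absolute constant $N_0$ such that, for all $N\ge N_0$ and $\delta\in(0,1)$, $P$ has a nonreal root $\zeta$ with*

$$|\zeta|<|z_1|<1\quad\text{and}\quad\mu<|\zeta|^{5/2}.$$

*Proof.* All estimates below are for $n\to\infty$ and are uniform in $\delta$. Let $l$ be an integer nearest to $\sqrt{3n}/(2\pi)$, and let

$$\mathcal R=\{u:\ -\log n\le\operatorname{Re}u\le1,\quad 2\pi l\le\operatorname{Im}u\le2\pi l+\pi\}.$$

For $u\in\mathcal R$ and $\eta=1-e^{u/n}$ we have $n\eta=-i\sqrt{3n}+O(\log n)$. Hence

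$$T(u):=\frac{b-(1+n\delta)\eta}{b+N\eta}=-\delta+\frac{b(b-\eta)}{b+N\eta}=-\delta+\frac{ib^2}{\sqrt{3n}}(1+o(1)).$$

For large $n$ this gives $\operatorname{Im}T\ge1/(2\sqrt n)$ and $|T|\le2$. So $u\mapsto\log T(u)+2\pi il$, with the principal logarithm, maps $\mathcal R$ continuously into itself. Let $u$ be a fixed point, which exists by Brouwer's theorem, and let $\zeta=e^{u/n}$. Then $\zeta^n=T(u)$, so $\zeta$ is a nonreal root by (2.2). Put

$$D=|b+N\eta|^2=(3+o(1))n,\qquad d=|\zeta|^n=\delta+o(1),$$

and let $E=1-|\zeta|^2>0$ and $L=\sum_{j=0}^N|\zeta|^{2j}$, so that $1-d^2=EL$.

Take squared moduli in (2.3) at $s=\delta$ and $s=1$, and use $2\operatorname{Re}\eta=E+|\eta|^2$. The results are

$$DEL=nb\bigl(bE+N(1-\delta)|\eta|^2\bigr),\tag{2.5}$$

$$D(1-|z_1|^2)=2n\bigl(bE-(1-\delta)|\eta|^2\bigr).$$

Eliminating $(1-\delta)|\eta|^2$ gives

$$\frac{1-|z_1|^2}{1-|\zeta|^2}=\frac{2n^2b}{ND}-\frac{2L}{Nb}.\tag{2.6}$$

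Now $L/n$ is within $1/n$ of $\int_0^1d^{2s}\,ds$, and this integral is uniformly continuous in $d\in[0,1]$. Therefore

$$\frac Ln=\int_0^1\delta^{2s}\,ds+o(1)=\frac b2\int_0^1\delta^s\,ds+o(1).$$

The right side of (2.6) is thus $2b/3-\int_0^1\delta^s\,ds+o(1)$. The integral lies between $\delta$ and $b/2$, so (2.6) lies between $1/6-o(1)$ and $2/3+o(1)$. This proves $|\zeta|<|z_1|<1$.

We claim next that $d\ge\delta^{1.1}$ for large $n$. If $\delta\le1/2$, this follows from

$$d=|T(u)|\ge n\delta|\operatorname{Im}\eta|/\sqrt D=\delta(1+o(1)).$$

If $\delta\ge1/2$, then $L\ge nd^2\ge n/5$. Write (2.5) as

$$(1-d^2)(D-nb^2/L)=nN|\eta|^2(1-\delta^2).$$

This shows that $1-d^2=(1+o(1))(1-\delta^2)$. The claim follows because

$$1-\delta^{2.2}=(1-\delta^2)+\delta^2(1-\delta^{0.2})\ge(1+\tfrac1{40})(1-\delta^2).$$

Finally, Lemma 2.2 gives $\mu<\delta^{3/(n+1)}\le|\zeta|^{3n/(1.1(n+1))}\le|\zeta|^{5/2}$ for large $n$. □

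## 3. Stagnation with Fixed Coefficients.

The coefficients in this section may depend on $N$ in any way, but they do not change during the iteration.

### 3.1. All Admissible Coefficients.

If $\delta_{oc}\ge1$, then $\delta_r>1$. The two cases of our first theorem therefore cover every admissible choice.

THEOREM 3.1. *Let $N\ge2$, let the coefficients be admissible, and let $S^0$ be nondegenerate.*

*(a) If $\delta_{oc}<1$, there is a strictly convex $C^3$ function with bounded level sets for which the simplices converge to a noncritical point.*

*(b) If $\delta_r\ge1$, there is a convex $C^2$ function with bounded level sets for which the best value never improves and no accumulation point of the simplices is critical.*

*Proof.* (a) Take $\mu$ and $\zeta$ from Lemma 2.2 and define $p>3$ by $|\zeta|^p=\mu$. The convex $C^3$ function

$$g=|z|^p-y$$

vanishes at every $v_k$, and $g(r_k)=\mu^kg(r_0)$ by (2.4). Adding a multiple of $g$ to the objective therefore changes the values at the reflected points and leaves the vertex values alone.

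Consider the line (1.1) with $v_0$ as the worst vertex. Along it $z$ is not constant, so $g$ is strictly convex. Since $g$ vanishes at the parameters $-1$ and $\delta_{oc}$, and $\delta_r>\delta_{oc}$, we have $g(r_0)>0$. Along the same line $y$ decreases, so $y(r_0)<\mu^n<\mu$. Hence there is an open interval of numbers $t>0$ with

$$\mu<\theta:=y(r_0)+tg(r_0)<1.$$

Choose one with $t\ne1$. Choose an even $q\ge4$ so large that $\|v_k-v_*\|^q$ and $\|r_k-v_*\|^q$ are $O(\mu^k)$, and set

$$f(x)=y(x)+tg(x)+\epsilon\|x-v_*\|^q.\tag{3.1}$$

For $\epsilon>0$ this function is strictly convex and $C^3$, and its level sets are bounded. For small $\epsilon$, Lemma 2.1 applies with $\nu=\mu$. The simplices converge to $v_*$, where $\nabla f(v_*)=(1-t)\nabla y\ne0$.

(b) We follow McKinnon [8], but hold a face fixed instead of a single vertex. Let $\gamma=-\delta_{ic}$ and $m=\lfloor N/2\rfloor+1$, so that $2m-2\le N\le2m-1$. Let $v_0,\dots,v_{m-1}$ be $m$ vertices of $S^0$, and let $\Gamma$ be the face spanned by the others.

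For this part, let $v_{k+m}$ and $r_k$ be the inside contraction and the reflection of $v_k$ in the simplex spanned by $\Gamma$ and $v_k,\dots,v_{k+m-1}$. If an affine function vanishes on $\Gamma$, its values at the $v_k$ obey the recurrence with characteristic polynomial

$$Q(\lambda)=\lambda^m-\frac{1-\gamma}{N}\sum_{j=1}^{m-1}\lambda^j-\gamma.$$

Since $Q(0)<0<Q(1)$, there is a root $\lambda\in(0,1)$. Let $\overline\xi=N^{-1}\sum_{j=1}^{m-1}\lambda^j$, so $\overline\xi<1/2$. The equation $Q(\lambda)=0$ says that $\gamma(1-\overline\xi)=\lambda^m-\overline\xi$. Consequently

$$(\lambda^{2m-1}-\gamma)(1-\overline\xi)=\lambda(1-\lambda^{m-1})\left(\frac1N\sum_{j=0}^{2m-2}\lambda^j-\lambda^{m-1}\right)>0,$$

by $N\le2m-1$ and the inequality of arithmetic and geometric means.

The moduli of the other $m-1$ roots have product $\gamma/\lambda<\lambda^{2(m-1)}$. So $Q$ has a root $\mu$ with $|\mu|\le\lambda^p$ for some $p>2$. Let $\xi$ and $y$ be the affine functions that vanish on $\Gamma$ and satisfy

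$$\xi(v_k)=\lambda^k,\qquad y(v_k)=\operatorname{Re}(\mu^k).$$

Then $y=O(\lambda^{pk})$ at $v_k$ and $r_k$. Also $\xi(r_k)=\xi_r\lambda^k$, where $\xi_r=(1+\delta_r)\overline\xi-\delta_r<0$. Set

$$f=\psi(\xi)+\epsilon y+\omega,\qquad \psi(s)=\begin{cases}s^p,&s\ge0,\\2(s/\xi_r)^p,&s<0,\end{cases}\tag{3.2}$$

with $R_0$ so large that $\omega$ vanishes at every $r_k$. This function is convex and $C^2$, and its level sets are bounded. It vanishes on $\Gamma$, and for small $\epsilon>0$,

$$0<f(v_{k+1})<f(v_k)<f(r_k)\quad\text{for all }k.$$

So iteration $k$ is the inside contraction of $v_k$, and the best value remains $0$. The simplices stay in $S^0$, and $\xi>0$ on $S^0\setminus\Gamma$. Hence all accumulation points lie in $\Gamma$, where $\nabla f=\epsilon\nabla y\ne0$. □

In both cases the difference between the best and worst values tends to zero. The termination test of [5] is therefore eventually satisfied, whatever the positive tolerance.

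### 3.2. Quadratic and Polynomial Objectives.

The functions (3.1) and (3.2) have limited smoothness. For $\delta_r=1$ and large $N$, more smoothness does not help.

THEOREM 3.2. *Let $N\ge N_0$, with $N_0$ as in Lemma 2.3. Let the coefficients be admissible with $\delta_r=1$, and let $S^0$ be nondegenerate. Then there is a convex quadratic, with a Hessian of rank three and an attained minimum, for which the simplices converge to a noncritical point. There is also a strictly convex polynomial with bounded level sets for which they do so.*

*Proof.* Take $\zeta$ from Lemma 2.3 and let

$$f=|z|^2+(1+\epsilon y)^2.\tag{3.3}$$

Put $\nu=|\zeta|^2$ and $\theta=|z_1|^2$, so that $\nu<\theta<1$. By (2.4), $|z|^2$ equals $\nu^k$ at $v_k$ and $\theta\nu^k$ at $r_k$. Since $\mu<\nu$, the second term of $f$ is $1+O(\epsilon\nu^k)$ at these points. Lemma 2.1 applies for small $\epsilon>0$, and $\nabla f(v_*)=2\epsilon\nabla y\ne0$.

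The sequences $1$, $\mu^k$, $\zeta^k$, and $\overline\zeta^{\,k}$ are linearly independent. Hence so are the gradients of $y$, $\operatorname{Re}z$, and $\operatorname{Im}z$. The Hessian therefore has rank three, and $\min f=0$.

For the polynomial, add $\epsilon\|x-v_*\|^q$ to (3.3), with $q$ as in (3.1). □

By affine invariance, one can instead fix the objective and choose the simplex. For $N\ge N_0$, the standard algorithm and the algorithm with coefficients (1.2) both fail, from suitable nondegenerate simplices, on the sum of the squares of the first three coordinates.

## 4. Detection and Remediation.

### 4.1. Tests for Stagnation.

The test of [5] uses only information that the iteration has already produced. This information does not determine whether the iteration converges to a minimizer.

THEOREM 4.1. *Let $N\ge2$, let the coefficients be fixed and admissible with $\delta_r\ge1$, and let $S^0$ be nondegenerate. There are convex $C^2$ functions $f$ and $f_0$ with bounded level sets on which the algorithm evaluates the same points and receives the same values. Every accumulation point of the simplices minimizes $f_0$, and none is critical for $f$.*

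*If $\delta_r=1$ and $N\ge N_0$, both functions can be strictly convex, with $f$ a polynomial and the simplices converging to a point.*

*Proof.* We first record an interpolation fact. Let $0<\lambda<1$ and $p>2$, and let either $a<0$ or $\lambda<a<1$. Suppose values of size $O(\lambda^{pk})$ are prescribed at the nodes $\lambda^k$ and $a\lambda^k$, $k\ge0$. For small $\tau>0$, the functions $s\mapsto\chi((s-s')/(\tau|s'|))$ have disjoint supports as $s'$ runs over the nodes. Multiply them by the prescribed values and sum. The result is a compactly supported interpolant $h$ with

$$|h^{(j)}(s)|\le C|s|^{p-j},\qquad j=0,1,2.$$

In particular, $h$ is $C^2$.

Now let $f$ be (3.2). Take $a=\xi_r$ and choose $h$ so that $h(\xi)=y$ at every $v_k$ and $r_k$. Then

$$f_0=\psi(\xi)+\epsilon h(\xi)+\omega$$

agrees with $f$ at these points and on $\Gamma$. Since $|h''|\le C\psi''$, the function $f_0$ is convex for small $\epsilon$. Its gradient vanishes on $\Gamma$.

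For the last assertion, let $f$ be the polynomial of Theorem 3.2. Take $\lambda=|\zeta|$, $a=|z_1|$, and $p=5/2$, and choose $h$ so that $h(|z|)=y$ at every $v_k$ and $r_k$. Then

$$f_0=|z|^2+2\epsilon h(|z|)+1+\epsilon^2y^2+\epsilon\|x-v_*\|^q$$

agrees with $f$ at these points. As a function on the plane, $h(|z|)$ is $C^2$ with bounded Hessian. So $f_0$ is strictly convex for small $\epsilon>0$, and $\nabla f_0(v_*)=0$. □

Under these hypotheses, any test based on the computed points and values must either miss a stagnating iteration or reject a convergent one. This is so even if the test sees the entire infinite history.

### 4.2. Adaptive Coefficients.

One could respond to a failed test by changing the coefficients instead of restarting. We allow any deterministic way of doing so, as well as additional trial points on the line.

DEFINITION 4.2. *A* line method with gap $\rho>0$ *is a deterministic procedure that begins by evaluating $f$ at the vertices of $S^0$. At each iteration it sorts the vertices and evaluates $f$ at finitely many points $x(\delta)$ with*

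$$\delta\in(-1,0]\cup[\rho,\infty).$$

*It then stops or replaces the worst vertex by a trial point of smaller value. Each decision may depend arbitrarily on all points and values seen so far.*

THEOREM 4.3. *Let $N\ge2$ and $\rho>1/(N-1)$, and let $S^0$ be nondegenerate. For every line method with gap $\rho$ there is a convex $C^1$ function $f$, with bounded level sets and no critical point in $S^0$, such that:*

- *all simplices lie in $S^0$, and no trial point improves on the best initial value;*
- *every trial point with $\delta\ge\rho$ is worse than the current worst vertex, and every trial point with $\delta\le0$ is better than it.*

Algorithm 1.1 with adaptively chosen coefficients and $\delta_r\ge\rho$ is a line method until it first calls for an outside contraction or a shrink. The second conclusion shows that it never makes such a call. So the theorem covers all deterministic rules with $\delta_r\ge\rho$. For $N\ge3$ this includes every rule with $\delta_r\ge1$.

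*Proof.* We build $f$ while the method runs, in the manner of a resisting oracle [11]. Call two vertices of $S^0$ active, and let $\Gamma$ be the face spanned by the rest. Let $\xi$ and $y$ be affine functions that vanish on $\Gamma$, with $(\xi,y)=(1,1)$ and $(1,-1)$ at the active vertices. Let $\beta=1/(N^2-1)$. Since $\rho/(1+\rho)>1/N$, we can fix $\tau\in(0,1)$ with

$$\frac{1+\tau}{N}+\tau\le\frac{\rho}{1+\rho}.\tag{4.1}$$

Constants $C$ below depend only on $N$ and $\rho$.

*The active vertices.* Suppose that every step so far has replaced an active vertex using some $\delta=-\gamma\in(-1,0]$. We verify this by induction below. If $u$ is replaced by $u'$, and $w$ is the other active vertex, then

$$(\xi,y)(u')=\gamma(\xi,y)(u)+\frac{1-\gamma}{N}(\xi,y)(w).$$

Inductively, $\xi(w)/N\le\xi(u')\le\xi(u)$, and the two active values of $\xi$ are positive with ratio in $[1/N,N]$. Let $X_k\le1$ be the larger of them in $S^k$. Let $I_k$ be the closed interval between the two active values of $y/\xi$.

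The intervals $I_k$ are nested, and $|I_{k+1}|=(\gamma/t)|I_k|$ with $t=\xi(u')/\xi(u)$. By the weighted inequality of arithmetic and geometric means,

$$t\ge\gamma+(1-\gamma)N^{-2}\ge\gamma^{1-N^{-2}}=\gamma^{1/(1+\beta)}.$$

So $\gamma/t\le t^\beta$. The product of the factors $t$ over all steps is the product of the two current active values of $\xi$, which is at most $X_k$. Hence

$$|I_k|\le2X_k^\beta.\tag{4.2}$$

*The oracle.* At the start of iteration $k$, define $J$ by $2^{-J-1}<X_k\le2^{-J}$. For each $j\in\{0,\dots,J\}$ for which $c_j$ is not yet defined, let $c_j$ be the midpoint of $I_k$. Then $c_0=0$. By (4.2) and nesting,

$$|c_{j+1}-c_j|\le2\cdot2^{-\beta j},\qquad |s-c_J|\le2\cdot2^{-\beta J}\quad(s\in I_k).\tag{4.3}$$

With $\theta=\tau/N^2$, put

$$h_J(s)=s\sum_{j=1}^J(c_j-c_{j-1})\chi(2^js/\theta),\qquad \psi(s)=\begin{cases}s^{1+\beta},&s\ge0,\\4|s/\tau|^{1+\beta},&s<0.\end{cases}$$

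During iteration $k$ we return the values of

$$F_J=\psi(\xi)+\epsilon\bigl(y-h_J(\xi)\bigr)+\omega.$$

The initial vertices receive the values of $F_0$.

The $j$th term of $h_J$ is linear for $|s|\le\theta2^{-j-1}$ and zero for $|s|\ge\theta2^{-j}$. So (4.3) gives, for $s\ne0$,

$$|h_J''(s)|\le C|s|^{\beta-1},\qquad |h_J(s)-c_Js|\le C|s|^{1+\beta}.\tag{4.4}$$

For small $\epsilon>0$, independent of $J$, the $C^1$ function $\psi-\epsilon h_J$ has a positive second derivative away from $0$. Hence $F_J$ is convex. It vanishes on $\Gamma$.

*The induction step.* Assume also that $F_J$ agrees with all earlier answers. By (4.3), $|y-c_J\xi|\le4X_k^{1+\beta}$ at both active vertices, and $\xi\ge X_k/N$ there. With (4.4), this shows that both satisfy

$$|y-h_J(\xi)|\le C|\xi|^{1+\beta}.\tag{4.5}$$

Their values are therefore $(1+O(\epsilon))\xi^{1+\beta}$. For small $\epsilon$, the worst vertex is an active vertex $u$, and the other active vertex $w$ satisfies $\xi(w)\le(1+\tau)\xi(u)$.

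At a trial point $x(\delta)$ we have $|y-c_J\xi|\le C(1+|\delta|)X_k^{1+\beta}$. There are two cases.

If $-1<\delta\le0$, then $\xi\ge X_k/N^2$. So (4.5) holds and $F_J(x(\delta))>0$. Convexity gives $F_J(\overline x)\le F_J(w)/N<F_J(u)$, and hence $F_J(x(\delta))<F_J(u)$.

If $\delta\ge\rho$, then by (4.1),

$$\xi(x(\delta))=(1+\delta)\left(\frac{\xi(w)}N-\frac{\delta}{1+\delta}\xi(u)\right)\le-\tau(1+\delta)\xi(u).$$

Again (4.5) holds. For small $\epsilon$ we obtain $F_J(x(\delta))\ge3\xi(u)^{1+\beta}>F_J(u)$.

The method can therefore accept only a point with $\delta\le0$. Moreover, every vertex and trial point of this iteration has either $\xi=0$ or $|\xi|\ge\theta X_k>\theta2^{-J-1}$. All terms added to $h_J$ later vanish at such points, so the answers remain valid. This completes the induction.

*The limit.* By (4.3), the functions $h_J$ either stop changing or converge uniformly, together with their first derivatives, to a bounded function $h$. Let $f$ be the corresponding limit of the $F_J$. It is convex and $C^1$, has bounded level sets, and agrees with every answer. Since the method is deterministic, it performs the same iteration on $f$. On $S^0$,

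$$\nabla f=\bigl(\psi'(\xi)-\epsilon h'(\xi)\bigr)\nabla\xi+\epsilon\nabla y\ne0,$$

because $\nabla\xi$ and $\nabla y$ are linearly independent. □

### 4.3. Restarts.

As in [5], let $V$ be the matrix with columns $x_j-x_1$, let $\kappa(V)$ be its condition number, and let $\sigma_+=\max_j\|x_j-x_1\|$. Kelley proved, for smooth $f$, that all accumulation points are critical if his sufficient decrease condition holds and $\sigma_+\kappa(V)\to0$. The following elementary complement to our examples shows that, for convex functions and $\delta_r\ge1$, the geometric hypothesis is enough.

THEOREM 4.4. *Let the coefficients be fixed and admissible with $\delta_r\ge1$. Allow restarts that keep the best vertex and do not reduce the volume. Suppose that $\nabla f$ is Lipschitz continuous on a convex set containing all vertices and trial points, and that $\sigma_+(S^k)\kappa(V^k)\to0$. Then $\liminf_k\|\nabla f(x_1^k)\|=0$. If $f$ is also convex with bounded level sets, every accumulation point of the simplices is a minimizer.*

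*Proof.* The volumes tend to zero, and reflections, expansions, and restarts do not reduce them. So $f_r\ge f(x_N)$ at infinitely many iterations. At such an iteration let $\overline f=N^{-1}\sum_{j\le N}f(x_j)$. By Taylor's theorem,

$$\overline f\le f_r=\overline f-\delta_r\bigl(f(x_{N+1})-\overline f\bigr)+O(\sigma_+^2).$$

Hence $f(x_{N+1})-f(x_1)\le N(f(x_{N+1})-\overline f)=O(\sigma_+^2)$. A second use of Taylor's theorem gives $V^T\nabla f(x_1)=O(\sigma_+^2)$. Since $\|V^{-1}\|\le\kappa(V)/\sigma_+$, we obtain $\nabla f(x_1)=O(\sigma_+\kappa(V))$ at these iterations.

In the convex case the best values are nonincreasing and the best vertices are bounded, so $f(x_1^k)\to\min f$. The last assertion follows because $\sigma_+\to0$. □

Thus, for $\delta_r\ge1$ and Lipschitz continuous gradients, volume-preserving restarts that keep the best vertex and bound $\kappa(V)$ exclude convergence of the simplices to a noncritical point. No test on the amount of decrease is needed for this. Modified algorithms with unconditional guarantees are given in [13], [14].

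## 5. An Example and Limitations.

For $N=2$ and the standard coefficients, the roots in Lemma 2.2 are

$$\mu=\frac{\sqrt{33}-1}{8}\approx0.5931,\qquad \zeta=-\frac{\sqrt{33}+1}{8}\approx-0.8431,$$

and $p\approx3.0605$. These roots are the negatives of those in [8]. Use $(z,y)$ as coordinates and start from $(1,1)$, $(\zeta,\mu)$, and $(\zeta^2,\mu^2)$. Then $r_0\approx(-1.1323,-0.0552)$.

For $t=1/2$, the first two terms of (3.1) are $(y+|z|^p)/2$. This function equals $\mu^k$ at $v_k$ and about $0.704\,\mu^k$ at $r_k$. Since $\mu<0.704<1$, every step is an outside contraction. Each step produces a new best vertex, yet the simplices converge to the origin, where the gradient is $(0,1/2)^T$.

Our examples are constructed for a given initial simplex, and we do not claim that stagnation persists when that simplex is perturbed. They do not decide whether some coefficients guarantee convergence on smooth strongly convex functions. In Theorems 3.1(b) and 4.3 with $N\ge3$, a face of positive dimension stays fixed, so the simplex diameters do not tend to zero. Finally, Theorem 4.3 does not provide a Lipschitz continuous gradient, and it does not cover randomized rules or line searches that use coefficients in $(0,1/(N-1)]$.
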